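# A Short Correctness Proof for the Interval-Indexed MIP Formulation of Single Machine Scheduling with Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive scheduling of $n$ jobs on one machine, with release dates, deadlines, rational time data, and completion costs that are linear on each of $m$ intervals. Baptiste and Sadykov modelled this problem by a MIP with $O(nm)$ variables and constraints. We give a short proof that their MIP, with one summation index corrected, returns an optimal schedule whenever one exists. An example shows that the correction is necessary. The proof observes that two linear forms already present in the MIP are the start and the end of the job running across an interval boundary. The schedule can then be built in one pass, and all cost constraints can be checked together.

**Keywords:** Mixed Integer Program, Scheduling, Piecewise Linear Cost, Smith's Rule

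## 1 Introduction

One machine must process the jobs of $N=\{1,\dots,n\}$. Job $j$ has a processing time $p_j>0$, a release date $r_j$ and a deadline $d_j$. A *schedule* is a vector $C$ of completion times such that the periods $(S_j,C_j]$, where $S_j=C_j-p_j$, are pairwise disjoint and satisfy $r_j\le S_j$ and $C_j\le d_j$. Its cost $\sum_jF_j(C_j)$ is to be minimized.

We are given breakpoints $0=e_0<\dots<e_m=T$, which include all release dates and deadlines. For $u\in M=\{1,\dots,m\}$, let $I_u=(e_{u-1},e_u]$ and $\ell_u=e_u-e_{u-1}$. The costs have the form
$$F_j(t)=f_j^u+w_j^u\,(t-e_{u-1}),\qquad t\in I_u .$$
They need not be monotone, convex or continuous. As in [2], we fix $\epsilon>0$ such that all $p_j$ and $e_u$ are multiples of $\epsilon$. In a *grid schedule*, all $C_j$ are multiples of $\epsilon$ too. We write $p(J)=\sum_{j\in J}p_j$.

The main theorem of Baptiste and Sadykov [2] says that their interval-indexed MIP solves this problem. Our contribution is a simpler, self-contained proof of it (Proposition 2). Section 2 compares the two proofs. Section 3 gives two facts about schedules, and Section 4 treats the MIP. We use the MIP of [2], except that one sum must start at $v=u$ rather than $v=u+1$. Without this change the theorem is false (Section 4.3).

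## 2 Literature Review

### 2.1 MIP Formulations

Time-indexed formulations [4] handle arbitrary costs, but their size grows with the length of the horizon. Hall et al. [5] group time into intervals to obtain small relaxations for approximation algorithms. Baptiste and Sadykov obtained exact interval formulations, first for total weighted tardiness [1] and then for the present problem [2]. The formulation studied here and the notion of a canonical schedule are theirs. Boland et al. [3] later gave an exact model with equal periods, each no longer than the shortest job.

### 2.2 Proofs of Correctness

The only earlier proof known to us is that of [2]. Our comments and equation numbers refer to the manuscript of July 2007. We have not compared it with the journal text, which may already contain the correction.

That proof first obtains a global order of the jobs from a case analysis on pairs. It defines completion times from this order and bounds each start and completion time from both sides. It then checks six families of cost constraints by cases on the position, size and slope of the job.

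We locate only the jobs that run across breakpoints. A statement about two consecutive breakpoints (Claim 3) replaces the global order and the bounds on individual jobs. One substitution (Claim 4) replaces the case analysis of the costs. We also prove that the $\epsilon$ terms of the MIP do not cut off the optimum, a step left implicit in [2].

The other ingredients are known. The exchange argument is Smith's [7], and treating idle time as a job of weight zero is folklore. Claim 2 is the usual integrality argument for difference constraints. Kaul et al. [6] also use left-to-right reconstruction, and variables for the two parts of a job that overlaps a date, in different MIPs for the weighted number of tardy jobs.

## 3 Basic Results

The *code* of a schedule is the triple $(X,Y,W)$, where
$$X^u=\{j: S_j<e_u\},\qquad Y^u=\{j: C_j\le e_u\}\qquad(0\le u\le m),$$
and $W_u$ is the total idle time in $I_u$. For any triple of this form, whether or not it is a code, put $Q_u=Y^u\setminus X^{u-1}$ and
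$$a_u=p(Y^u)+\sum_{v\le u}W_v,\qquad b_u=p(X^u)+\sum_{v\le u}W_v. \tag{1}$$

Say that job $j$ *crosses* $e_u$ if $S_j<e_u<C_j$. Every schedule has the following property.

> $(*)$ A job that crosses $e_u$ is the only element of $X^u\setminus Y^u$, and it occupies $(a_u,b_u]$. If no job crosses $e_u$, then $X^u=Y^u$ and $a_u=b_u=e_u$.

Indeed, the time before the crossing job (or before $e_u$, if there is none) consists of the jobs of $Y^u$ and the idle time of $I_1,\dots,I_u$.

The code therefore fixes the position of every crossing job. We call the part of $I_u$ that these jobs leave free the *window* of $I_u$. It is empty if a job crosses both ends of $I_u$, and it is $(b_{u-1},a_u]$ otherwise. It holds the jobs of $Q_u$ and $W_u$ units of idle time.

For each $u$, fix an order $\sigma_u$ of $N$ in which the jobs with $p_j<\ell_u$ appear by non-increasing ratio $w_j^u/p_j$.

**Definition 1** *A schedule is canonical if, in the window of each $I_u$, the jobs follow $\sigma_u$ and the idle time forms one block, after the jobs with $w_j^u\ge0$ and before those with $w_j^u<0$.*

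This arrangement exists whenever $p(Q_u)+W_u\le\ell_u$, and its ratios are non-increasing if idle time is given ratio $0$. The reason is that a job of $Q_u$ either fills the window alone or is shorter than $\ell_u$.

**Claim 1** *A canonical schedule has minimum cost among the schedules with the same code.*

**Proof:** These schedules differ only inside the windows. In the window of $I_u$, give job $j$ the weight $w_j=w_j^u$, and treat each idle period as a job of weight $0$. The cost of the window is a constant plus $\sum w_jC_j$. Moving $j$ from just after $i$ to just before $i$ changes this cost by $w_ip_j-w_jp_i$, which is at most $0$ if $w_j/p_j\ge w_i/p_i$. Any arrangement can be sorted into the canonical one by such moves. $\square$

**Claim 2** *Rounding all completion times up to multiples of $\epsilon$ turns a schedule into a grid schedule, and an optimal schedule into an optimal one.*

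**Proof:** Let $C$ be a schedule and $C'$ its rounding. Consider the following inequalities satisfied by $C$:

- $r_j+p_j\le C_j\le d_j$, for every $j$;
- $C_i+p_j\le C_j$, whenever $i$ precedes $j$;
- $e_{u-1}<C_j\le e_u$, where $I_u$ is the interval in which $j$ completes.

Every solution of this system is a schedule, and the cost is affine on the set of solutions. Rounding up is monotone, fixes the multiples of $\epsilon$, and commutes with adding them. So $C'$ is a solution, and every inequality tight at $C$ is tight at $C'$. Hence $C''=C-\delta(C'-C)$ is a solution for small $\delta>0$. If $C'$ costs more than $C$, then $C''$ costs less than $C$, and $C$ is not optimal. $\square$

## 4 The Interval-Indexed Formulation

The MIP has binary variables $X_j^u,Y_j^u$, which we identify with the sets $X^u,Y^u$ that they indicate. We fix $X^0=Y^0=\emptyset$ and $X^m=Y^m=N$. There are also continuous variables $W_u\ge0$ and $F_j^u\ge0$. The quantities $a_u,b_u$ of (1) are now linear forms in the variables. The objective is
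$$\min\ \sum_{j\in N}\sum_{u\in M}\Big(|w_j^u|\,F_j^u+g_j^u\,(Y_j^u-Y_j^{u-1})\Big), \tag{2}$$
where $g_j^u=\min\{f_j^u,\ f_j^u+w_j^u\ell_u\}$. This coefficient is written $\min\{F_j(e_{u-1}),F_j(e_u)\}$ in [2]; at a jump, $F_j(e_{u-1})$ must be read there as the limit from the right.

### 4.1 Feasibility Constraints

Job $j$ is *small* for $I_u$ if $p_j\le\ell_u$, and *big* otherwise. Let $NS_u$ and $NB_u$ be the sets of small and big jobs, and abbreviate $k_u=\sum_{i\in N}(X_i^u-Y_i^u)$. The feasibility constraints, (12)–(23) in [2], are the following, for all $u\in M$:

$$X_j^{u-1}\le X_j^u,\quad Y_j^{u-1}\le Y_j^u,\quad Y_j^u\le X_j^u,\qquad j\in N, \tag{3}$$

$$X_j^{u-1}\le Y_j^u,\qquad j\in NS_u, \tag{4}$$

$$Y_j^u\le X_j^{u-1},\qquad j\in NB_u, \tag{5}$$

$$X_j^v=0\ \text{ if } r_j=e_v,\qquad Y_j^v=1\ \text{ if } d_j=e_v,\qquad j\in N, \tag{6}$$

$$a_u+\epsilon k_u\le e_u\le b_u-\epsilon k_u, \tag{7}$$

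$$k_u\le1, \tag{8}$$

$$W_u\le\ell_u\Big(1-\sum_{i\in N}(X_i^{u-1}-Y_i^u)\Big), \tag{9}$$

$$\sum_{i\in NB_u}(X_i^{u-1}-Y_i^u)+Y_j^u-X_j^{u-1}\le1,\qquad j\in NS_u. \tag{10}$$

Note that (7) also holds for $u=0$, and that for $u=m$ it gives $T=p(N)+\sum_vW_v$.

*The code of a grid schedule satisfies (3)–(10).* Constraints (3)–(6) follow from the definitions, and (7) and (8) follow from $(*)$. For (9) and (10), observe that $X_i^{u-1}-Y_i^u$ is positive only if $i$ crosses both ends of $I_u$. If no job does so, both sums are at most $0$, and $W_u\le\ell_u$. If one does, both sums are at most $1$ and the window is empty, so $W_u=0$ and $Y^u\subseteq X^{u-1}$.

The passage from a solution back to a schedule rests on the next claim.

**Claim 3** *Let $(X,Y,W)$ satisfy (3)–(10), and let $u\in M$. If $X^{u-1}\not\subseteq Y^u$, then $X^u=X^{u-1}$, $Y^u=Y^{u-1}$ and $W_u=0$.*

**Proof:** Take $i\in X^{u-1}\setminus Y^u$. By (3), $i$ lies in both $X^{u-1}\setminus Y^{u-1}$ and $X^u\setminus Y^u$, so (8) gives
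$$X^{u-1}=Y^{u-1}\cup\{i\},\qquad X^u=Y^u\cup\{i\}.$$
Job $i$ is big by (4). The sum in (10) has no negative term by (5), so it is at least $1$. Thus (10) for small jobs and (5) for big jobs give $Y^u\subseteq X^{u-1}$. Since $i\notin Y^u$, we get $Y^u=Y^{u-1}$, and then $X^u=X^{u-1}$. The sum in (9) now equals $1$, so $W_u=0$. $\square$

**Proposition 1** *Every solution $(X,Y,W)$ of (3)–(10) is the code of a canonical schedule.*

**Proof:** We fill the time axis from left to right in steps $u=1,\dots,m$. We maintain the following invariant, which is trivial for $u=0$.

> After step $u$, exactly the jobs of $X^u$ are placed. The jobs of $Y^u$ and the idle times $W_1,\dots,W_u$ fill $(0,a_u]$. The job of $X^u\setminus Y^u$, if there is one, fills $(a_u,b_u]$.

If $X^{u-1}\not\subseteq Y^u$, then by Claim 3 there is nothing to do at step $u$. Otherwise $Y^u$ is the disjoint union of $X^{u-1}$ and $Q_u$, so
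$$a_u-b_{u-1}=p(Q_u)+W_u .$$
Moreover $(b_{u-1},a_u]\subseteq I_u$ by (7). Fill this period with the jobs of $Q_u$ and $W_u$ units of idle time, arranged as in Definition 1. Then append the job of $X^u\setminus Y^u$, if there is one; its length is $b_u-a_u$. This restores the invariant.

After step $m$, every job is placed once, without overlap. For each $u$, the invariant and (7) show that

- the jobs of $Y^u$ end no later than $a_u\le e_u$;
- the jobs outside $X^u$ start no earlier than $b_u\ge e_u$;
- the remaining job, if there is one, crosses $e_u$.

The idle time of step $u$ lies in $I_u$. So the code is $(X,Y,W)$, and (6) says that release dates and deadlines are respected. $\square$

### 4.2 Constraints Related to the Cost

A job that completes in $I_u$ either crosses $e_{u-1}$ or belongs to $Q_u$. By (3)–(5), the latter is possible only for small jobs, and the two possibilities are indicated by the 0–1 expressions
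$$h_j^u=\begin{cases}Y_j^u-Y_j^{u-1},& j\in NB_u,\\ X_j^{u-1}-Y_j^{u-1},& j\in NS_u,\end{cases}\qquad\text{and}\qquad q_j^u=Y_j^u-X_j^{u-1},\quad j\in NS_u .$$
We call them the *switches* of the pair $(j,u)$. Exactly one switch is $1$ if $j$ completes in $I_u$, and none is $1$ otherwise.

Let $AS_j^u$ and $BS_j^u$ be the sets of small jobs after and before $j$ in $\sigma_u$. A pair $(j,u)$ with $w_j^u\ne0$ has one constraint for each of its switches. If $w_j^u>0$, the constraints are

$$F_j^u\ge\sum_{i\in N}p_iY_i^{u-1}+p_jh_j^u+\sum_{v<u}W_v-e_{u-1}, \tag{11}$$

$$F_j^u\ge\sum_{i\notin AS_j^u}p_iY_i^u+\sum_{i\in AS_j^u}p_iX_i^{u-1}+\sum_{v<u}W_v-e_{u-1}-(1-q_j^u)\ell_u . \tag{12}$$

If $w_j^u<0$, they are

$$F_j^u\ge\sum_{i\ne j}p_i(1-X_i^{u-1})+\sum_{v\ge u}W_v-(T-e_u)-(1-h_j^u)\ell_u, \tag{13}$$

$$F_j^u\ge\sum_{i\notin BS_j^u\cup\{j\}}p_i(1-X_i^{u-1})+\sum_{i\in BS_j^u}p_i(1-Y_i^u)+\sum_{v>u}W_v-(T-e_u)-(1-q_j^u)\ell_u . \tag{14}$$

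Constraints (12) and (14) apply to small jobs only. In [2], these four families are numbered (29)–(30), (31), (32)–(33) and (34). The corrected sum is $\sum_{v\ge u}W_v$ in (13).

**Claim 4** *Fix a solution $(X,Y,W)$ of (3)–(10). The minimum of (2) over $F\ge0$, subject to (11)–(14), is the cost of the canonical schedule $C$ with this code.*

**Proof:** Fix $(j,u)$ and put $s=p_j(1-X_j^{u-1})\ge0$. By (1) and the identity $T=p(N)+\sum_vW_v$, the right-hand sides can be written as follows.

| Constraint | Right-hand side | Upper bound if the switch is $0$ |
|---|---|---|
| (11) | $[a_{u-1}+p_jh_j^u]-e_{u-1}$ | $a_{u-1}-e_{u-1}$ |
| (12) | $[a_u-W_u-p(Q_u\cap AS_j^u)]-e_{u-1}-(1-q_j^u)\ell_u$ | $a_u-e_u$ |
| (13) | $e_u-[b_{u-1}+s]-(1-h_j^u)\ell_u$ | $e_{u-1}-b_{u-1}$ |
| (14) | $e_u-[b_{u-1}+W_u+p(Q_u\cap BS_j^u)+s]-(1-q_j^u)\ell_u$ | $e_{u-1}-b_{u-1}$ |

*If the switch is $0$, the constraint is redundant,* because every entry of the last column is at most $0$ by (7).

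*If the switch is $1$, the square bracket equals $C_j$.* When $h_j^u=1$, job $j$ occupies $(a_{u-1},b_{u-1}]$ and $s=0$. When $q_j^u=1$, it lies in the window $(b_{u-1},a_u]$ and $s=p_j$. By Definition 1, the bracket in (12) then subtracts from the end of the window everything that follows $j$. The bracket in (14) adds to the start of the window everything up to and including $j$.

So the least feasible $F_j^u$ is $0$ unless $j$ completes in $I_u$. In that case it is $C_j-e_{u-1}$ if $w_j^u>0$, and $e_u-C_j$ if $w_j^u<0$. For either sign, and also for $w_j^u=0$, job $j$ contributes $g_j^u+|w_j^u|F_j^u=F_j(C_j)$ to (2). $\square$

We can now prove the main theorem.

**Proposition 2** *The MIP (2)–(14) is feasible if and only if a schedule exists. In that case it has an optimal solution. The canonical schedule of any optimal solution has cost equal to the optimal value, and costs no more than any grid schedule. It is an optimal schedule whenever an optimal schedule exists.*

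**Proof:** If a schedule exists, so does a grid schedule by Claim 2, and its code satisfies (3)–(10). Constraints (11)–(14) hold for large $F$. The converse is Proposition 1.

If feasible, the MIP attains its optimal value $z$, since it splits into finitely many linear programs on which (2) is bounded below. By Claim 4, the canonical schedule of an optimal solution costs $z$.

Let $C$ be any grid schedule. Its code satisfies (3)–(10), so Proposition 1 gives a canonical schedule $C^*$ with the same code. By Claims 4 and 1,
$$z\le\sum_jF_j(C_j^*)\le\sum_jF_j(C_j).$$
If an optimal schedule exists, Claim 2 allows us to take $C$ optimal. $\square$

The last proviso concerns only costs with downward jumps, whose infimum may not be attained. If $F_j(e_{u-1})\le f_j^u$ for all $j$ and all $u\ge2$, the cost is lower semicontinuous on the compact set of schedules, so every feasible instance has an optimal schedule.

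The MIP has at most $3nm+m$ variables. For a small job, the first two inequalities of (3) follow from the third and (4). Each pair $(j,u)$ therefore needs at most five constraints. Since (6) only fixes variables, $5nm+4m$ constraints suffice, which is within the bound $6nm+3m$ of [2].

### 4.3 Additional Remarks

The proof is complete at this point. We add two remarks on variants of the MIP. The first shows that the sum in (13) cannot start at $v=u+1$, as it does in (32) and (33) of [2].

**Example:** Let $T\in\{6,7\}$, $(e_0,e_1,e_2)=(0,3,T)$ and $\epsilon=1$. Take two jobs with deadline $T$ and
$$p_1=4,\quad r_1=0,\quad F_1(t)=T-t;\qquad p_2=1,\quad r_2=3,\quad F_2(t)=t.$$
Job 1 must come first, so every schedule costs $T+C_2-C_1\ge T+1$. The canonical schedule $C=(4,5)$ attains this bound and has $W_2=T-5$. Omitting $W_2$ from (13) lets $F_1^2$ drop from $T-4$ to $1$. The objective value is then $6$, which is below the optimum. Job 1 is big for $I_2$ when $T=6$ and small when $T=7$, so both constraints of [2] need the correction. ♠

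Second, it is noted in [2] that the $\epsilon$ terms can be dropped when no cost has a downward jump. Our proof covers this variant. With (7) weakened to $a_u\le e_u\le b_u$, the construction of Proposition 1 still gives a schedule, in which each $j\in Y^u\setminus Y^{u-1}$ ends in the closed interval $[e_{u-1},e_u]$. The computation of Claim 4 applies to the positions given by that construction. It charges $j$ the amount $f_j^u+w_j^u(C_j-e_{u-1})\ge F_j(C_j)$. So each solution yields a schedule that costs at most its objective value. Since the weakened MIP is a relaxation of (2)–(14), its optimal solutions yield optimal schedules.

## 5 Conclusions

Once $a_u$ and $b_u$ are read as the endpoints of the job crossing $e_u$, the corrected formulation has a simple meaning. Its feasibility constraints make the crossing jobs and the windows tile the horizon. Its cost constraints measure completion times from the ends of these pieces.

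The table in Claim 4 also gives a sparse way to write the MIP. Introduce continuous variables for $a_u$, for $b_u$, for the sum in (10), and for the partial sums of $p_iq_i^u$ along $\sigma_u$, defining each cumulative quantity from the preceding one. Every constraint in (10)–(14) then has a bounded number of terms, and the whole program has $O(nm)$ non-zero coefficients. We have not treated the optional cuts or the tightened variants of [2, Sections 4.3 and 5].

## References

[1] Ph. Baptiste and R. Sadykov. Compact MIP formulations for minimizing total weighted tardiness. In *Workshop on Project Management and Scheduling (PMS)*, 2006.

[2] Ph. Baptiste and R. Sadykov. On scheduling a single machine to minimize a piecewise linear objective function: A compact MIP formulation. Manuscript, July 23, 2007. Journal version: *Naval Research Logistics*, 56:487–502, 2009.

[3] N. Boland, R. Clement, and H. Waterer. A bucket indexed formulation for nonpreemptive single machine scheduling problems. *INFORMS Journal on Computing*, 28:14–30, 2016.

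[4] M.E. Dyer and L.A. Wolsey. Formulating the single machine sequencing problem with release dates as a mixed integer program. *Discrete Applied Mathematics*, 26:255–270, 1990.

[5] L.A. Hall, A.S. Schulz, D.B. Shmoys, and J. Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22:513–544, 1997.

[6] M. Kaul, M. Mnich, and H. Molter. Single-machine scheduling to minimize the number of tardy jobs with release dates. arXiv:2408.12967, 2024.

[7] W.E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3:59–66, 1956.
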